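\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{defn}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{Provable Tensor Train Recovery from Rank-one Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose a sequence model maps each of $n$ inputs in $\R^d$ linearly to an $r\times r$ matrix, multiplies these matrices, and reveals one number at the end. Learning it from random examples is the problem of recovering an order-$n$ tensor train from rank-one measurements. The model has about $ndr^2$ parameters, but existing guarantees need time or samples exponential in $n$. We give a polynomial-time algorithm for Gaussian inputs. If each core is onto with condition number at most $\kappa$, it recovers the tensor to relative error $\epsilon$ from $d\cdot\poly(n,r,\kappa,\log d,\log(1/\epsilon))$ measurements. Generic cores are onto whenever $d\ge r^2$.

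We follow the approach of Jain and Dhillon to inductive matrix completion: give up the restricted isometry property, and run alternating minimization on fresh samples under three weaker conditions. To meet these conditions at high order, we reweight the loss and build the starting point one core at a time, using the cores already learned as side information. We also show that some condition on the cores is needed. Statistical query algorithms require exponential resources even if every product of two adjacent interior cores is onto.
\end{abstract}

\section{Introduction}
Tensor trains, also called matrix product states, are a standard model for functions of many variables \cite{Oseledets,SS}. Such a function has the form
\[
f(x_1,\dots,x_n)=A_1(x_1)A_2(x_2)\cdots A_n(x_n)=\ip{T}{x_1\otimes\cdots\otimes x_n}.
\]
Here $x_j\in\R^d$, and each \emph{core} $A_j$ is linear. The first factor is a row vector, the last is a column vector, and the others are $r\times r$ matrices. Linear second-order recurrent networks are the special case with tied cores \cite{RLP}.

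We ask whether $T$ can be recovered from the values of $f$ at random inputs, in time polynomial in the order $n$. To our knowledge this has been open even for Gaussian inputs and random cores. There are two obstacles. First, nearly all of $\E f^2$ comes from inputs that are exponentially rare, so the empirical squared loss is far from its mean. Second, the usual spectral initialization is a tensor with $d^n$ entries.

For $n=2$ the measurements are $x_1^\top Tx_2$. Jain and Dhillon \cite{JD} showed that these do not satisfy the restricted isometry property (RIP), and that alternating minimization succeeds anyway. Their reason is that, with one factor frozen, each step is a linear regression on fresh samples. It needs concentration only in directions that are independent of those samples. The same structure is present at every order. With all other cores frozen, a measurement is $u^\top A_j(x_j)v$, and the partial products $u,v$ act as the user and movie features of inductive matrix completion. We use this view to obtain three results.

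\medskip\noindent{\bf (a) Linear convergence}: We divide each residual by the prediction of the starting model, and discard the few samples on which a partial product nearly cancels. Alternating minimization on this loss converges linearly from any start within inverse-polynomial distance of the truth.

\medskip\noindent{\bf (b) Inductive initialization}: We find such a start in polynomial time. Correlations with $\log|f|$ have polynomial variance, and they determine the next core once the preceding ones are known. Done naively, this multiplies the error by a polynomial factor at each of $n$ steps. A rigidity lemma lets us remove that factor after every step. Together, (a) and (b) recover every tensor train whose cores are onto and polynomially conditioned.

\medskip\noindent{\bf (c) Degenerate cores}: Without the assumption that the cores are onto, the problem is exponentially hard for statistical query algorithms, already at $r=4$.

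\medskip
Our assumption is known as single-site injectivity \cite{PVWC}. It forces $d\ge r^2$, and Gaussian random cores satisfy it throughout that range with $\kappa=\poly(n,r)$, with high probability. We do not resolve the case of generic cores with $d<r^2$. The sample size is nearly linear in $d$, but we have not optimized its degree in $n,r,\kappa$, which is large.

{\bf Related Work}: Dense Gaussian measurements satisfy an RIP for tensor trains \cite{RSS}, which gives recovery guarantees \cite{QWZ}. However, each such measurement has $d^n$ entries. Guarantees for completion use about $d^{n/2}$ entries \cite{CLX}. For product inputs, the general least-squares bounds \cite{EST,Trunschke} and the spectral method of \cite{RLP} need a number of samples exponential in the order. The algorithm of \cite{CM} for polynomials of few relevant directions is also at least exponential in the degree, which here is $n$. Bounds on pseudo-dimension \cite{KR}, and on recovery from symmetric rank-one measurements \cite{Kizildag}, are information-theoretic. Polynomial-time methods are known if the learner chooses its inputs \cite{Beimel,KNST} or holds copies of a quantum state \cite{Cramer}. The full-rank assumption of \cite{KNST} is the algebraic counterpart of ours.

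Several of our ingredients have earlier sources. Alternating least squares for tensor trains appears in \cite{HRS}, and its local convergence modulo changes of basis is analyzed in \cite{RU}. Correlating a transformed label with $xx^\top-I$ is the method of principal Hessian directions \cite{Li}; see also \cite{CM}. Our lower bound combines a pairwise independence argument, as in \cite{CGKM}, with the character method of \cite{DS}.

{\bf Paper Organization}: Section~\ref{sec:form} states the main theorem and proves that three properties imply convergence. Section~\ref{sec:gauss} verifies two of them for Gaussian measurements, and Section~\ref{sec:init} verifies the remaining one. Section~\ref{sec:lower} proves the lower bound. The appendices contain the results we cite and the proofs of three supporting lemmas.

\section{Tensor Train Estimation using Rank-one Measurements}\label{sec:form}
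Let $n\ge3$ and $r\ge2$. Put $r_0=r_n=1$, $r_j=r$ for $0<j<n$, and $d_j=r_{j-1}r_j$. A \emph{train} is a tuple $\theta=(A_1,\dots,A_n)$ of linear maps $A_j:\R^d\to\R^{r_{j-1}\times r_j}$. It defines a function $f_\theta$ and a tensor $T_\theta$ as above.

We write $|\cdot|$ for the Euclidean (Frobenius) norm of any array, including a tuple of cores. We write $\|\cdot\|$ for the operator norm, and $\|Y\|_q=(\E\|Y\|^q)^{1/q}$ for a random $Y$. The adjoint of $A_j$ is $A_j^*$. For matrices $G,H$, the core $GA_jH$ is $z\mapsto GA_j(z)H$.

\begin{defn}
A train is \emph{$\kappa$-regular} if each $A_j$ is onto and its $d_j$ singular values lie in $[1/\kappa,\kappa]$.
\end{defn}

The target is $T_*=\lambda T_{\theta^\circ}$, where $\theta^\circ$ is $\kappa$-regular and $\lambda\ne0$ is unknown. This covers every train whose cores are onto with condition number at most $\kappa$. A measurement is a pair $(x,y)$, where $x_1,\dots,x_n\sim N(0,I_d)$ are independent and $y=\ip{T_*}{x_1\otimes\cdots\otimes x_n}$. Running times count real arithmetic operations, logarithms and eigendecompositions.

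\begin{theorem}\label{thm:main}
Given $r$, $\kappa$, $\epsilon\in(0,1/2)$ and
\[
m=d\cdot\poly\big(n,r,\kappa,\log d,\log(1/\epsilon)\big)
\]
independent measurements, Algorithm~\ref{alg:am} runs in time $\poly(m)$. With probability at least $0.9$, its output satisfies $|\hat\lambda T_{\theta}-T_*|\le\epsilon|T_*|$.
\end{theorem}

Fix $K=2^{11}r\kappa^6$ and $\Gamma=10^3n^3K$. Let $M_{a:c}(\theta)=A_a(x_a)\cdots A_c(x_c)$, where an empty product is the identity. Let $\chi_k^\theta$ be the indicator of the event
\begin{equation}\label{eq:good}
\|M_{a:j-1}(\theta)\|\,\|M_{j+1:c}(\theta)\|\le\Gamma\|M_{a:c}(\theta)\|\qquad\text{for all }1\le a\le j\le c\le k.
\end{equation}
It depends only on the first $k$ cores and inputs.

\begin{algorithm}[t]
\caption{Weighted alternating minimization}\label{alg:am}
\begin{algorithmic}[1]
\STATE {\bf Initialization}: obtain $\theta^0,\hat\lambda$ from Algorithm~\ref{alg:init}, and set $\theta\leftarrow\theta^0$
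\STATE Fix the weight $\omega(x)=\chi_n^{\theta^0}(x)/f_{\theta^0}(x)^2$
\FOR{$H$ sweeps, and for $j=1,\dots,n$ within each sweep}
\STATE On a fresh batch, $A_j\leftarrow\argmin_{A_j}\sum_{(x,y)}\omega(x)\,\big(y/\hat\lambda-f_\theta(x)\big)^2$
\ENDFOR
\STATE {\bf Output}: $\hat\lambda,\theta$
\end{algorithmic}
\end{algorithm}

For the analysis, condition on $\theta^0,\hat\lambda$ and define
\[
F_\theta=\chi_n^{\theta^0}\frac{f_\theta}{f_{\theta^0}},\qquad
F_*=\chi_n^{\theta^0}\frac{y}{\hat\lambda f_{\theta^0}},\qquad
\Z=\{\theta:\hat\lambda T_\theta=T_*\}.
\]
The population loss is $\|F_\theta-F_*\|_2^2$. The letter $D$ denotes differentiation in the cores.

\begin{theorem}\label{thm:general}
Let $\beta\ge2$. Suppose the following hold for all $\theta$ with $|\theta-\theta^0|\le1/\beta$.
\begin{enumerate}
\item {\bf Initialization}: $\dist(\theta^0,\Z)\le10^{-4}n^{-3}\beta^{-12}$.
\item {\bf Smoothness}: $\|DF_\theta[\Delta]\|_4\le\beta|\Delta|$ and $\|D^2F_\theta[\Delta,\Delta']\|_4\le\beta|\Delta||\Delta'|$.
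\item {\bf Curvature}: $\|F_\theta-F_*\|_2\ge\dist(\theta,\Z)/\beta$. Also, $\|DF_\theta[\Delta]\|_2\ge|\Delta|/\beta$ whenever $\Delta$ changes a single core.
\end{enumerate}
For $\gamma\in(0,1)$, take $H=\lceil400n^2\beta^8\log(1/\gamma)\rceil$ and batches of size $Cdr^2n^5\beta^{20}H$, where $C$ is a large absolute constant. Then with probability at least $0.97$ the output satisfies $\dist(\theta,\Z)\le\gamma$.
\end{theorem}

\begin{proof}
We show inductively that all iterates stay within $0.12\beta^{-2}$ of $\theta^0$. For such a $\theta$, let $\theta_*$ be a nearest point of $\Z$, and put $e=|\theta-\theta_*|$ and $s=\|F_\theta-F_*\|_2$. Then $e\le0.13\beta^{-2}$, so the segment from $\theta$ to $\theta_*$ lies in the ball. Hence $e\le\beta s$ and $s\le\|F_\theta-F_*\|_4\le\beta e$.

\emph{One step.} The variable $F_\theta$ is linear in core $j$. Let $\phi$ be its gradient in that core, a vector of dimension $p\le dr^2$. The matrix $\Sigma=\E\phi\phi^\top$ has eigenvalues in $[\beta^{-2},\beta^2]$. Let $h$ be the increment that minimizes the population loss. Since $\|\ip\phi h\|_2\le s$, we have $|h|\le\beta s$. The residual $\xi=F_*-F_\theta-\ip\phi h$ satisfies
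\[
\E\phi\xi=0,\qquad\|\xi\|_4\le2\beta^2s,\qquad\E|\phi\xi|^2\le4p\beta^6s^2.
\]
The batch is independent of $\theta$. Theorem~\ref{thm:oliveira} shows that its Gram matrix satisfies $\hat\Sigma\succeq\Sigma/2$, except with probability $0.01/(nH)$. The computed increment $\hat h$ differs from $h$ by $\hat\Sigma^{-1}$ times the batch mean of $\phi\xi$. By Chebyshev's inequality, except with a further probability $0.01/(nH)$,
\[
|\hat h-h|\le\zeta s,\qquad\text{where }\zeta=1/(100n^2\beta^5).
\]
The new loss is then
\begin{equation}\label{eq:step}
s^2-h^\top\Sigma h+(\hat h-h)^\top\Sigma(\hat h-h)\le(1+\beta^2\zeta^2)s^2-|h|^2/\beta^2.
\end{equation}

\emph{One sweep.} Now let $\theta,s,e$ refer to the start of a sweep. Let $h_1,\dots,h_n$ be its population increments, and put $a^2=\sum_j|h_j|^2$. By \eqref{eq:step} the loss stays below $2s^2$ during the sweep, and the iterates stay within $\sqrt n\,a+2n\zeta s$ of $\theta$.

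Let $g$ be half the gradient of the loss. By Property 2 it is $2\beta^2$-Lipschitz on the ball. Just before core $j$ is updated, the $j$-th block of $g$ has norm at most $\beta^2|h_j|$. Therefore
\[
|g(\theta)|\le3n\beta^2a+4n^{3/2}\beta^2\zeta s.
\]
On the other hand, Taylor's theorem gives
\[
\ip{g(\theta)}{\theta-\theta_*}=\E\big[(F_\theta-F_*)\,DF_\theta[\theta-\theta_*]\big]\ge s^2-s\beta e^2/2\ge s^2/2.
\]
So $|g(\theta)|\ge s/(2\beta)$, and hence $a\ge s/(12n\beta^3)$. Summing \eqref{eq:step} shows that the sweep multiplies the loss by at most $1-1/(200n^2\beta^8)$.

Each step has length at most $3\beta s$. The total distance travelled is thus at most $1200n^3\beta^{10}\dist(\theta^0,\Z)\le0.12\beta^{-2}$, which closes the induction. After $H$ sweeps, $e\le\beta s\le\beta^2\gamma\dist(\theta^0,\Z)\le\gamma$.
\end{proof}

\section{Tensor Sensing using Gaussian Measurements}\label{sec:gauss}
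For matrices, rank-one measurements fail to preserve norms uniformly, but they do preserve the norm of each fixed matrix. At high order even this fails, which is why Algorithm~\ref{alg:am} uses weights.

\begin{claim}
There is an absolute constant $c>0$ such that, for every target, with probability at least $0.9$,
\[
\frac1m\sum_{i=1}^my_i^2\le100\,m\,e^{-cn/r^2}|T_*|^2.
\]
\end{claim}
\begin{proof}
The label depends on $x_j$ only through its projection $z_j$ onto a subspace of dimension $d_j\le r^2$. It equals $\prod_j|z_j|$ times an independent function of the directions of the $z_j$. A chi variable has variance at least an absolute constant $c$. Hence $(\E|y|)^2\le\prod_j(1-c/d_j)\,\E y^2\le e^{-cn/r^2}|T_*|^2$. Now apply Markov's inequality to $\sum_i|y_i|$, and use $\sum_iy_i^2\le(\sum_i|y_i|)^2$.
\end{proof}

From here on, $\PP$ denotes a quantity $(2nr\kappa)^C$, where the absolute constant $C$ may change between occurrences. In particular, $\PP$ never depends on $d$.

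\begin{lemma}\label{lem:props}
There is a $\beta=\PP$ such that Properties 2 and 3 hold whenever $\theta^0$ is $(K/2)$-regular and $\dist(\theta^0,\Z)\le1/\beta$.
\end{lemma}

The proof uses three lemmas, which are proved in Appendix~\ref{app:proofs}. They remain valid if the input dimension varies from core to core. For a train $\theta$ put
\[
u_j=M_{1:j-1}^\top,\qquad v_j=M_{j+1:n},\qquad b_j=A_j^*(u_jv_j^\top),\qquad\text{so that}\quad f_\theta=\ip{b_j}{x_j}.
\]
The vectors $u_j,v_j,x_j$ are independent. For a vector $u$, let $\bar u=u/|u|$ and $\Pi_u=I-\bar u\bar u^\top$.

\begin{lemma}[Relative perturbation]\label{lem:pert}
Let $\theta$ be $K$-regular and $a\le c\le k$. Then $\Pr(\chi_k^\theta=1)\ge0.999$. On the ball $|\theta'-\theta|\le1/(2\Gamma\sqrt n)$, the random matrix $Y(\theta')=\chi_k^\theta M_{a:c}(\theta')/\|M_{a:c}(\theta)\|$ satisfies
\[
\|DY[\Delta]\|_8\le\PP|\Delta|,\qquad\|D^2Y[\Delta,\Delta']\|_8\le\PP|\Delta||\Delta'|.
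\]
\end{lemma}

\begin{lemma}[Anti-concentration]\label{lem:anti}
Let $\theta$ be $K$-regular. Let $q(u,v)$ be a vector-valued polynomial, homogeneous of degree at most $3$ in each argument. If $|q(\bar u_j,\bar v_j)|\le t$ with probability at least $0.1$, then $|q(u,v)|\le\PP t$ for all unit $u,v$.
\end{lemma}

A dot will denote the derivative at $\theta$ in a direction $\Delta=(\Delta_1,\dots,\Delta_n)$. With ${}^+$ denoting the pseudoinverse, define the random linear map $\Psi_j(\theta):z\mapsto\Pi_{u_j}(A_j^*)^+(z)$. It satisfies
\begin{equation}\label{eq:null}
\Psi_j(\theta)\,b_j(\theta)=\Pi_{u_j}u_jv_j^\top=0.
\end{equation}
Put $\Phi_j=\Delta_j\circ A_j^+$ and
\begin{equation}\label{eq:Lambda}
\Lambda_j(\Delta)=\frac{\Psi_j\dot b_j}{|u_j||v_j|}=\Pi_{u_j}\Big(\Phi_j^*(\bar u_j\bar v_j^\top)+\frac{\dot u_j}{|u_j|}\bar v_j^\top\Big).
\end{equation}
This is linear in $\Delta$ and involves only $\Delta_1,\dots,\Delta_j$. Lemma~\ref{lem:pert} and Markov's inequality give
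\begin{equation}\label{eq:jac}
\Pr\big(|\Lambda_j(\Delta)|\le\PP|\Delta|\big)\ge0.99.
\end{equation}
The next lemma says that the $\Lambda_j$ detect every perturbation other than a change of basis between adjacent cores. It is essential that its constant is polynomial in $n$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\theta$ be $K$-regular and $k\le n$. Suppose that for each $j\le k$, the map $\Delta_j$ vanishes on $\ker A_j$ and $\Pr(|\Lambda_j(\Delta)|\le t)\ge0.9$. Then there are $H_j\in\R^{r_j\times r_j}$, with $H_0=0$ and $|H_j|\le\PP|\Delta|$, such that
\[
|\Delta_j-(A_jH_j-H_{j-1}A_j)|\le\PP t\qquad\text{for all }j\le k.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:props}]
Take $\beta$ so large that every $\theta$ within $3/\beta$ of $\theta^0$ is $K$-regular and lies in the ball of Lemma~\ref{lem:pert} about $\theta^0$.

\emph{Proof of Property 2.} This is Lemma~\ref{lem:pert} with $a=1$ and $c=k=n$.

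\emph{Proof of Property 3.} Fix such a $\theta$ and a direction $\Delta$, and let $s=\|DF_\theta[\Delta]\|_2$. For large $\beta$, Lemma~\ref{lem:pert} gives $F_\theta\ge1/2$ with probability $0.99$. Hence $|\dot f|\le20s|f_\theta|$ with probability $0.98$.

Given the inputs other than $x_j$, the variables $\dot f=\ip{\dot b_j}{x_j}$ and $f_\theta=\ip{b_j}{x_j}$ are centered and jointly Gaussian. If two such variables have $\E a^2>\E a'^2$, then $a-a'$ and $a+a'$ are positively correlated, so $\Pr(|a|>|a'|)\ge1/2$. It follows that
\begin{equation}\label{eq:bdot}
\Pr\big(|\dot b_j|\le20s|b_j|\big)\ge0.96\qquad\text{for each }j.
\end{equation}
If $\Delta$ changes only core $j$, then $\dot b_j=\Delta_j^*(u_jv_j^\top)$. Lemma~\ref{lem:anti} then gives $|\Delta|\le\PP s$, which is the second assertion of Property 3.

For general $\Delta$, let $\Delta_j^\perp$ be $\Delta_j$ composed with the projection onto $\ker A_j$. The component of $\dot b_j$ in $\ker A_j$ is $(\Delta_j^\perp)^*(u_jv_j^\top)$. So the same argument gives $|\Delta^\perp|\le\PP s$. By \eqref{eq:bdot} and \eqref{eq:jac}, Lemma~\ref{lem:rigid} applies to $\Delta-\Delta^\perp$ with $k=n$ and $t=\PP s$. The derivative of $f_\theta$ along $(A_jH_j-H_{j-1}A_j)_j$ telescopes to $H_nf_\theta$. Lemma~\ref{lem:pert} therefore gives $|\dot f-H_nf_\theta|\le\PP s|f_\theta|$ with probability $0.99$, and so $|H_n|\le\PP s$. Thus $\Delta$ lies within $\PP s$ of
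\[
\mathcal G_\theta=\{(A_jH_j-H_{j-1}A_j)_j:\ H_0=H_n=0\}.
\]

Finally, let $|\theta-\theta^0|\le1/\beta$. Let $\theta_*$ be a nearest point of $\Z$, at distance $e\le2/\beta$. The changes of basis $A_j\mapsto\exp(-tH_{j-1})A_j\exp(tH_j)$ with $H_0=H_n=0$ preserve $\Z$. Hence $\theta-\theta_*$ is orthogonal to $\mathcal G_{\theta_*}$. The previous paragraph, applied at $\theta_*$, and Taylor's theorem give $\|F_\theta-F_*\|_2\ge e/\PP-\PP e^2$. This is at least $e/\beta$ for a sufficiently large $\beta=\PP$.
\end{proof}

\section{Inductive Initialization}\label{sec:init}
It remains to establish Property 1. The labels span an exponential range, but their logarithms do not. The next lemma turns the logarithms into estimates of quadratic statistics of the hidden direction $\bar b_j$.

\begin{lemma}\label{lem:log}
Let $f$ be a nonzero multilinear form, and write $f=\ip{b_j}{x_j}$. Let $h$ be a square-integrable matrix-valued function of the inputs other than $x_j$. Then
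\begin{equation}\label{eq:stein}
\E\big[\log|f(x)|\,\ip{h}{x_jx_j^\top-I}\big]=\E\big[\bar b_j^\top h\,\bar b_j\big].
\end{equation}
If $x'$ is an independent copy of $x$, then $w=\log|f(x)/f(x')|$ satisfies $\|w\|_q\le Cnq$ for all $q\ge1$.
\end{lemma}
\begin{proof}
Condition on the other inputs. Almost surely $b_j\ne0$, and $\log|f|=\log|b_j|+\log|g|$ with $g=\ip{\bar b_j}{x_j}\sim N(0,1)$. The rest of $x_j$ is independent of $g$. So the conditional mean of $\log|f|\,(x_jx_j^\top-I)$ is $\E[(g^2-1)\log|g|]\,\bar b_j\bar b_j^\top$. Differentiating the $N(0,\sigma^2)$ density shows that this coefficient is the derivative of $\E\log|\sigma g|$ at $\sigma=1$, which is $1$.

For the second statement, replace $x_j$ by $x_j'$ one index at a time. This writes $w$ as a sum of $n$ variables. Each has the law of $\log|g/g'|$ for independent standard Gaussians, and this law has exponential tails.
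\end{proof}

We compute $w$ from pairs of labels. It can replace $\log|f(x)|$ in \eqref{eq:stein}, because the other factor has mean zero and is independent of $x'$.

Algorithm~\ref{alg:init} first reduces each input to $d_j$ coordinates. It then learns cores $B_1,B_2,\dots$ in order. In it, $\bar b_j$ refers to the target restricted to the reduced inputs. At stage $k$, the known cores supply the feature $u_k(B)$, and \eqref{eq:null} becomes a linear equation for the inverse of the next core. The algorithm uses two quadratic functions:
\begin{align}
Q_k(N)&=\E\big[\chi_{k-1}^B\,|\Pi_{u_k(B)}N\bar b_k|^2\big],&&N\in\R^{r\times d_k},\label{eq:Q}\\
J_k(\Delta)&=\sum_{j=2}^k\E\big[\chi_{j-1}^B\,\big|\big(\Psi_j(B)+D\Psi_j(B)[\Delta]\big)\bar b_j\big|^2\big],&&\Delta=(\Delta_1,\dots,\Delta_k).\label{eq:J}
\end{align}
Their coefficients are sums of terms $\E[\bar b_j^\top h\bar b_j]$, where $h$ is a known function of $x_1,\dots,x_{j-1}$. So they can be estimated by \eqref{eq:stein}.

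\begin{algorithm}[t]
\caption{Inductive initialization with accuracy $\tau$ (each estimate uses fresh samples)}\label{alg:init}
\begin{algorithmic}[1]
\STATE For each $j$, let $U_j\in\R^{d\times d_j}$ hold the top eigenvectors of the empirical mean of $w(x_jx_j^\top-I)$
\STATE Use $U_j^\top x_j$ as the $j$-th input until the last line. Set $B_1(z)=z^\top$
\FOR{$k=2$ to $n$}
\STATE {\bf Extend}: let $N_1,\dots,N_{r_k}$ be the bottom orthonormal eigenvectors of the estimated $Q_k$
\STATE Let $B'$ be the inverse of the adjoint of $z\mapsto[N_1z\ \cdots\ N_{r_k}z]$
\STATE $B_k\leftarrow B'\,\big(\E[B'(z)^\top B'(z)]\big)^{-1/2}$, where $z\sim N(0,I)$
\STATE {\bf Correct}: add to $(B_1,\dots,B_k)$ a minimizer of the estimated $J_k$ over $|\Delta|\le\rho$, where $\rho=\PP\tau$ is fixed in the proof
\ENDFOR
\STATE {\bf Output}: $\theta^0=(B_j\circ U_j^\top)_j$, and $\hat\lambda=y/f_{\theta^0}(x)$ for one fresh measurement
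\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:init}
Let $\tau\le1/\PP$. Algorithm~\ref{alg:init} uses $d\cdot\poly(n,r,\kappa,\log d,1/\tau)$ measurements and polynomial time. With probability at least $0.95$, the train $\theta^0$ is $(K/2)$-regular and $\dist(\theta^0,\Z)\le\PP\tau$.
\end{lemma}

\begin{proof}
We treat the parts of the algorithm in turn.

\emph{Reducing the inputs.} For the original target, Lemma~\ref{lem:log} shows that $Y=w(x_jx_j^\top-I)$ has mean $S_j=\E\bar b_j\bar b_j^\top$. The matrix $S_j$ vanishes on $\ker A_j^\circ$. For a unit vector $z$ orthogonal to this kernel, $|\ip z{\bar b_j}|\ge|\bar u_j^\top A_j^\circ(z)\bar v_j|/\kappa$. So $z^\top S_jz\ge1/\PP$ by Lemma~\ref{lem:anti}.

Cauchy--Schwarz gives $\|\E Y^2\|\le Cn^2d$ and $\|Y\|_q\le Cndq^2$. By Theorem~\ref{thm:tropp}, the mean of $m$ copies has expected error at most
\[
Cn\sqrt{d\log(2d)/m}+Cnd\log(2d)\log^2(2m)/m.
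\]
Put $\eta=\tau^{12}$. With the stated number of samples, Markov's inequality and Theorem~\ref{thm:dk} give the following with probability $0.99$: each $U_jU_j^\top$ is within $\eta$, in operator norm, of the projector onto $(\ker A_j^\circ)^\perp$. The reduced cores $\tilde A_j=A_j^\circ\circ U_j$ are then invertible and form a $2\kappa$-regular train. Let $\tilde f$ be its function, evaluated at the reduced inputs.

\emph{Estimating the coefficients.} We observe the original labels, so we must compare $\log|f_{\theta^\circ}|$ with $\log|\tilde f|$. Change one core at a time. Each change replaces $\ip b{x_j}$ by $\ip{U_jU_j^\top b}{x_j}$, where $b$ is independent of $x_j$ and $|U_jU_j^\top b-b|\le\eta|b|$. Given $b$, the ratio of the two has the law of $\alpha+\alpha'\xi$, where $\xi$ is standard Cauchy and $|\alpha-1|,|\alpha'|\le\eta$. Moreover,
\[
\E\log^2|1+t\xi|\le\frac{|t|}\pi\int_\R\frac{\log^2|1+s|}{s^2}\,ds\le C|t|.
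\]
Hence $\big\|\log|\tilde f/f_{\theta^\circ}|\big\|_2\le Cn\sqrt\eta$.

So if $\|h\|_4\le\PP$, the estimator from \eqref{eq:stein} has bias at most $\PP\sqrt\eta$ and variance at most $\PP$ per sample. The induction below keeps the singular values of the $B_j$ in $[1/K,K]$. Lemma~\ref{lem:pert} then gives $\|h\|_4\le\PP$ for every $h$ in \eqref{eq:Q} and \eqref{eq:J}. There are at most $\PP$ coefficients in all. By Chebyshev's inequality, $\PP\tau^{-10}$ samples estimate all of them to within $\tau^5$, with probability $0.99$.

\emph{The invariant.} Call a core \emph{balanced} if $I/2\preceq\E[A_j(z)^\top A_j(z)]\preceq2I$. A \emph{$k$-representation} is a train $A_j=G_{j-1}^{-1}\tilde A_jG_j$ whose first $k$ cores are balanced, where the $G_j$ are invertible, $G_0=1$, and $G_j=\|G_k\|I$ for $j>k$. Its function is a nonzero multiple of $\tilde f$, so it has the same directions $\bar b_j$ up to sign.

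Every $k$-representation is $(K/4)$-regular. To see this, put $\kappa_0=2\kappa$. For any $W\succ0$, the eigenvalues of $\E[\tilde A_j(z)^\top W\tilde A_j(z)]$ lie between $\kappa_0^{-2}\operatorname{tr}W$ and $\kappa_0^2\operatorname{tr}W$. Balance therefore forces $G_j$ to have condition number at most $2\kappa_0^2$, whatever $G_{j-1}$ is. So for $j\le k$, the core $A_j$ has condition number at most $4\kappa_0^6$. Balance also puts its norm in $[(2r)^{-1/2},(2r)^{1/2}]$. The later cores have singular values in $[1/\kappa_0,2\kappa_0^3]$.

We prove the following by induction on $k$.
\begin{quote}
After stage $k$, the tuple $(B_1,\dots,B_k)$ is within $\tau$ of the first $k$ cores of a $k$-representation.
\end{quote}
For $k=1$ this holds with zero error. Each $B_j$ satisfies $\E[B_j(z)^\top B_j(z)]=I$ when it is created, and later moves by at most $n\rho$ in total. So any core within $\PP\tau$ of a current $B_j$ is balanced, and we need not check balance again. When we apply a lemma to $B$, we complete it to a train using the later cores of the representation. This train is $(K/2)$-regular. Consequently, no factor $\PP$ below depends on the stage.

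\emph{Extension.} Let $A$ be the $(k-1)$-representation given by the invariant. Define $Q_k^0$ as in \eqref{eq:Q}, with $u_k(A)$ in place of $u_k(B)$. We have $\|\Pi_{u'}-\Pi_u\|\le|u'-u|/|u|$. So Lemma~\ref{lem:pert} shows that the estimated $Q_k$ is within $\PP\tau$ of $Q_k^0$.

By \eqref{eq:null}, $Q_k^0$ vanishes on the $r_k$-dimensional space of maps
\[
N^{(c)}:z\mapsto(A_k^*)^{-1}(z)\,c,\qquad c\in\R^{r_k}.
\]
Conversely, let $Q_k^0(N)=t^2$. Markov's inequality and Lemma~\ref{lem:anti} give $|\Pi_uNA_k^*(uv^\top)|\le\PP t$ for all unit $u,v$. Take $v=e_i$ and apply \eqref{eq:scalar} from Appendix~\ref{app:proofs}. It shows that $u\mapsto NA_k^*(ue_i^\top)$ is within $\PP t$ of a scalar matrix $c_iI$. Thus $|N-N^{(c)}|\le\PP t$, and all other eigenvalues of $Q_k^0$ are at least $1/\PP$.

By Theorem~\ref{thm:dk}, the map $z\mapsto[N_1z\ \cdots\ N_{r_k}z]$ is within $\PP\tau$ of $z\mapsto(A_k^*)^{-1}(z)V$ for some square matrix $V$. Since the $N_i$ are orthonormal, the singular values of $V$ lie in $[1/\PP,\PP]$. Therefore $B'$ is within $\PP\tau$ of $A_kV^{-\top}$, and $B_k$ is within $\PP\tau$ of $A_kG$ for an invertible $G$. So $(B_1,\dots,B_k)$ is within $\PP\tau$ of the first $k$ cores of a $k$-representation. We take $\rho\ge\tau$ to be this bound.

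\emph{Correction.} Let $A$ now be this $k$-representation, and put $\Delta^0=A-B$. Then $|\Delta^0|\le\rho$. For nonzero $u$ and $u+\delta$, the derivative $\Pi'_u$ of $u\mapsto\Pi_u$ satisfies
\[
\|\Pi'_u[\delta]\|\le2|\delta|/|u|,\qquad\|\Pi_{u+\delta}-\Pi_u-\Pi'_u[\delta]\|\le C|\delta|^2/|u|^2.
\]
The second bound follows from Taylor's theorem if $|\delta|\le|u|/2$, and from the first bound otherwise. Inversion of a $K$-regular core has first and second derivatives bounded by $\PP$. Together with Lemma~\ref{lem:pert}, these facts give
\[
\big\|\chi_{j-1}^B\big(\Psi_j(A)-\Psi_j(B)-D\Psi_j(B)[\Delta^0]\big)\big\|_2\le\PP\rho^2.
\]
Since $\Psi_j(A)\bar b_j=0$, we get $J_k(\Delta^0)\le\PP\rho^4$.

A quadratic can be minimized over a ball, to accuracy $\tau^5$, by an eigendecomposition and a one-dimensional search. The computed minimizer $\hat\Delta$ therefore also has $J_k(\hat\Delta)\le\PP\rho^4$. By the triangle inequality, $W=\hat\Delta-\Delta^0$ satisfies
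\[
|W|\le2\rho,\qquad\E\big[\chi_{j-1}^B|D\Psi_j(B)[W]\,\bar b_j|^2\big]\le\PP\rho^4\quad(2\le j\le k).
\]
By Lemma~\ref{lem:pert}, with probability $0.98$ we have both $|b_j(A)-b_j(B)|\le\PP\rho|b_j(B)|$ and $\|D\Psi_j(B)[W]\|\le\PP\rho$. Hence, with probability at least $0.9$,
\[
|D\Psi_j(B)[W]\,b_j(B)|\le\PP\rho^2|b_j(B)|.
\]
Differentiating \eqref{eq:null} at $B$ gives $D\Psi_j[W]\,b_j=-\Psi_j\dot b_j$. So the last display says that $|\Lambda_j(W)|\le\PP\rho^2$ for the train $B$. Also $\Lambda_1=0$, and the cores of $B$ are invertible.

Lemma~\ref{lem:rigid} now provides $H_j$ with $|H_j|\le\PP\rho$ and $|W_j-(B_jH_j-H_{j-1}B_j)|\le\PP\rho^2$. Since $B+\hat\Delta=A+W$ and $|A-B|\le\rho$, we obtain
\[
\big|B_j+\hat\Delta_j-(I+H_{j-1})^{-1}A_j(I+H_j)\big|\le\PP\rho^2\qquad(j\le k).
\]
The total error is at most $\PP\tau^2\le\tau$. This restores the invariant.

\emph{Output.} Let $A$ be the final $n$-representation. Since $\tilde A_j$ is invertible, $A_j^\circ=\tilde A_j\circ(U_j^\top+E_j)$ with $\|E_j\|\le2\kappa^2\eta$. The train $\theta'=(A_j\circ(U_j^\top+E_j))_j$ thus satisfies $T_*=\lambda'T_{\theta'}$ for some $\lambda'\ne0$, and $|\theta'-\theta^0|\le\PP\tau$. By Lemma~\ref{lem:pert}, $|\hat\lambda/\lambda'-1|\le\PP\tau$ with probability $0.99$. Multiplying one core of $\theta'$ by $\lambda'/\hat\lambda$ gives a point of $\Z$ within $\PP\tau$ of $\theta^0$.
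\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\beta$ from Lemma~\ref{lem:props}. Then choose $\tau=1/\PP$ so small that Lemma~\ref{lem:init} gives Property 1. Apply Theorem~\ref{thm:general} with $\gamma=\epsilon/(2nK)$. The output is within $\gamma$ of a $K$-regular train in $\Z$. The cores of that train are onto, so each output core is obtained by composing the corresponding core with $I+E_j$, where $\|E_j\|\le K\gamma$. Therefore
\[
|\hat\lambda T_\theta-T_*|=\Big|\Big(\bigotimes_j(I+E_j)^\top-I\Big)T_*\Big|\le\big((1+K\gamma)^n-1\big)|T_*|\le\epsilon|T_*|.
\]
The failure probabilities sum to less than $0.1$, and the sample sizes sum to the stated bound.
\end{proof}

\section{Degenerate Cores}\label{sec:lower}
One might hope to assume only that products of a few adjacent cores are onto, as is common for matrix product states \cite{PVWC}. We show that this is not enough for statistical query algorithms. A query is a function $\varphi(x,y)\in[-1,1]$, and an oracle of tolerance $\tau$ returns its mean to within $\tau$.

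\begin{theorem}
For $r=4$, $d\ge4$ and $n\ge3$, there is a distribution over trains with the following properties. The nonzero singular values of each core are equal. The product of any two adjacent interior cores maps $\R^d\otimes\R^d$ onto $\R^{4\times4}$. For some oracle of tolerance $\tau$, the output $\hat T\ne0$ of any algorithm making $q$ queries satisfies
\[
\Pr\big(|\ip{\hat T}{T_*}|\ge2^{-n/2}|\hat T||T_*|\big)\le(1+3q/\tau^2)\,2^{-n}.
\]
\end{theorem}
\begin{proof}
Use only the first four coordinates of each input, and identify $\R^4$ with the quaternions. Let $O_1,\dots,O_n$ be independent Haar orthogonal matrices. Start from $O_1x_1$ and multiply successively by $O_jx_j$, on the left for even $j$ and on the right for odd $j$. The label is the real part of the result. Multiplication by a unit quaternion is orthogonal, and the maps $z\mapsto azb$ span all linear maps on $\R^4$. This gives the two properties of the cores.

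We have $y=\prod_j|x_j|\cdot\operatorname{Re}R(x)$, where $R(x)$ is the product of the unit quaternions $O_j\bar x_j$ in a fixed order. Fix inputs $x,x'$, and let $\alpha_j$ be the angle between $x_j$ and $x_j'$. The pair $(O_j\bar x_j,O_j\bar x_j')$ has the law of $(a_j,a_jc_j)$. Here $a_j$ is uniform on $SU(2)$, and $c_j$ is independent and uniform on the conjugacy class of angle $\alpha_j$. These class measures are invariant under conjugation. So, by induction on the number of factors, $R(x)$ is uniform, and $R(x)^{-1}R(x')$ is independent of it with law equal to the convolution of the class measures.

Let $\psi_k$ be the irreducible character of $SU(2)$ of dimension $k$. By Plancherel's theorem, the density $p$ of this convolution satisfies
\[
\int(p-1)^2=\sum_{k\ge2}k^2\prod_{j=1}^n\frac{\psi_k(\alpha_j)^2}{k^2}.
\]
For independent Gaussian $x,x'$ we have $\E\psi_k(\alpha_j)^2=1$. So the right side has mean $\sum_{k\ge2}k^{2-2n}\le8\cdot4^{-n}$, and in particular $p$ exists almost surely. For any query, Cauchy--Schwarz now gives
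\[
\operatorname{Var}_O\big(\E_x\varphi(x,y)\big)=\E_{x,x'}\operatorname{Cov}_O\big(\varphi(x,y),\varphi(x',y')\big)\le3\cdot2^{-n}.
\]

Let the oracle answer $\E_O\E_x\varphi$ whenever this is within tolerance. Fix the coins of the algorithm, and consider the run in which all answers have this form. By Chebyshev's inequality, the actual run differs from it with probability at most $3q2^{-n}/\tau^2$. The output $\hat T$ of the fixed run does not depend on the target. Averaging over each $O_j$ gives $\E\ip{\hat T}{T_*}^2\le4^{-n}|\hat T|^2|T_*|^2$. Markov's inequality completes the proof.
\end{proof}

\appendix
\section{Preliminaries}
In each statement, $C$ is an absolute constant.

\begin{theorem}[\cite{CW}]\label{thm:cw}
A nonzero real polynomial $q$ of degree at most $3$ in a standard Gaussian vector satisfies $\Pr(|q|\le t\|q\|_2)\le Ct^{1/3}$.
\end{theorem}

\begin{theorem}[\cite{Oliveira}]\label{thm:oliveira}
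Let $\phi\in\R^p$ satisfy $\|\ip\phi z\|_4^2\le L\|\ip\phi z\|_2^2<\infty$ for all $z$. The mean of $m\ge CL^2(p+\log(2/\delta))$ independent copies of $\phi\phi^\top$ dominates $\frac12\E\phi\phi^\top$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[\cite{Tropp}]\label{thm:tropp}
Independent centered symmetric $d\times d$ matrices $Y_i$ satisfy
\[
\E\Big\|\sum_iY_i\Big\|\le C\sqrt{\log(2d)}\,\Big\|\sum_i\E Y_i^2\Big\|^{1/2}+C\log(2d)\Big(\E\max_i\|Y_i\|^2\Big)^{1/2}.
\]
\end{theorem}

\begin{theorem}[\cite{DK}]\label{thm:dk}
Suppose the top (or bottom) $k$ eigenvalues of a symmetric matrix are separated from the others by a gap $g$. A symmetric perturbation of norm $t\le g/4$ changes the corresponding spectral projector by at most $Ct/g$ in operator norm.
\end{theorem}

\section{Proofs of the Supporting Lemmas}\label{app:proofs}
Write $X_j=A_j(x_j)$. For unit vectors $p,q$, the variable $p^\top X_jq$ is Gaussian with standard deviation $|A_j^*(pq^\top)|\in[1/K,K]$.

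\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Let $p$ be a top right singular vector of $M_{a:j-1}$, and $q$ a top left singular vector of $M_{j+1:c}$. Both are independent of $X_j$, and
\[
\|M_{a:c}\|\ge\|M_{a:j-1}\|\,\|M_{j+1:c}\|\,|p^\top X_jq|.
\]
So each inequality in \eqref{eq:good} fails with probability at most $K/\Gamma$. There are at most $n^3$ of them, which proves the first statement.

Now replace the factors indexed by $S\subseteq\{a,\dots,c\}$ with $E_j(x_j)$, for arbitrary cores $E_j$. The remaining factors form consecutive segments. Apply \eqref{eq:good} at one element of $S$, and then recursively on each side. When $\chi_k^\theta=1$, this bounds the product of the segment norms by $\Gamma^{|S|}\|M_{a:c}\|$. The $E_j(x_j)$ are independent, and $\|E_j(x_j)\|_8\le2|E_j|$. Hence the modified product, multiplied by $\chi_k^\theta/\|M_{a:c}\|$, has $L^8$ norm at most $\prod_{j\in S}2\Gamma|E_j|$.

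Expand each factor of $DY(\theta')[\Delta]$ about $\theta$, and sum these bounds. This gives
\[
\|DY(\theta')[\Delta]\|_8\le2\Gamma\sqrt n\,|\Delta|\prod_j\big(1+2\Gamma|A_j'-A_j|\big)\le6\Gamma\sqrt n\,|\Delta|.
\]
The second derivative has one further factor $2\Gamma\sqrt n\,|\Delta'|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Given $u_{j-1}$, the vector $u_j/|u_{j-1}|$ is a centered Gaussian $g$ with covariance $\Sigma$ between $K^{-2}I$ and $K^2I$. The same holds for $v_j/|v_{j+1}|$ given $v_{j+1}$. The scalars $u_1=v_n=1$ need no argument.

Let $p$ be a real homogeneous polynomial of degree $\ell\le3$, and let $\mu$ be the maximum of $|p|$ on the unit sphere. Its symmetric coefficient tensor has norm at least $\mu$. The coefficient tensor of $p\circ\Sigma^{1/2}$ then has norm at least $K^{-\ell}\mu$. Keeping only the top Hermite component gives $\|p(g)\|_2\ge K^{-\ell}\mu$. Also, $|g|\le10K\sqrt r$ with probability $0.99$. Theorem~\ref{thm:cw} therefore gives $|p(\bar g)|\ge\mu/\PP$ with probability $0.98$.

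Let $(u,v)$ maximize $|q|$ over unit vectors, and project $q$ onto the direction of its value there. Apply the previous paragraph to $q(\cdot,v)$, and then conditionally to $q(\bar u_j,\cdot)$. This gives $|q(\bar u_j,\bar v_j)|\ge\max|q|/\PP$ with probability $0.96$. That event intersects the event in the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
We start with two facts from linear algebra. For $a\ne b$,
\[
e_ae_a^\top-e_be_b^\top=(e_a-e_b)(e_a+e_b)^\top-e_ae_b^\top+e_be_a^\top.
\]
So every traceless $r\times r$ matrix of norm one is a combination of matrices $u'u^\top$, with $u,u'$ orthonormal, whose coefficients have absolute sum at most $\PP$. Pairing a matrix $S$ with these gives
\begin{equation}\label{eq:scalar}
\Big|S-\frac{\operatorname{tr}S}rI\Big|\le\PP\max_{|u|=1}|\Pi_uSu|.
\end{equation}
Next, view a linear map $\Phi$ on $\R^{r\times r}$ as an element of $\R^{r\times r}\otimes\R^{r\times r}$. Split each factor into its scalar and traceless parts. The components with at least one scalar factor sum to a map $X\mapsto LX+XR$, with $|L|,|R|\le\PP|\Phi|$. Pairing the remaining component with the tensors $u'u^\top\otimes v'v^\top$ shows that its norm is at most
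\begin{equation}\label{eq:two}
\PP\max_{|u|=|v|=1}|\Pi_u\Phi(uv^\top)\Pi_v|.
\end{equation}

\emph{Each core separately.} Multiply \eqref{eq:Lambda} on the right by $\Pi_{v_j}$. This removes the term containing $\dot u_j$, and with it all dependence on $\Delta_1,\dots,\Delta_{j-1}$. Thus $|\Pi_{u_j}\Phi_j^*(\bar u_j\bar v_j^\top)\Pi_{v_j}|\le t$ with probability $0.9$. On unit vectors $\Pi_u=|u|^2I-uu^\top$, so this expression is homogeneous of degree three in each argument. By Lemma~\ref{lem:anti} and \eqref{eq:two}, applied to $\Phi_j^*$, the map $\Delta_j=\Phi_j\circ A_j$ is within $\PP t$ of
\[
\Delta_j'=L_jA_j+A_jR_j,\qquad\text{where }|L_j|,|R_j|\le\PP|\Delta|.
\]
The end cores have this form exactly, with $L_1=0$ and $R_n=0$. By \eqref{eq:jac}, for each $j\le k$ we have $|\Lambda_j(\Delta')|\le\PP t$ with probability $0.89$.

\emph{Adjacent cores.} Take derivatives along $\Delta'$. Put $p_j=\dot u_j+L_j^\top u_j$ and $S_j=R_j+L_{j+1}$. From \eqref{eq:Lambda} and $u_{j+1}=X_j^\top u_j$ we get
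\[
|\Lambda_j(\Delta')|=\frac{|\Pi_{u_j}p_j|}{|u_j|},\qquad p_{j+1}=X_j^\top p_j+S_j^\top u_{j+1}.
\]
The component of $p_j$ along $u_j$ is annihilated by $\Pi_{u_{j+1}}X_j^\top$. Hence, for $j<k$,
\[
|\Pi_{u_{j+1}}S_j^\top\bar u_{j+1}|\le|\Lambda_{j+1}(\Delta')|+\|X_j\|\frac{|u_j|}{|u_{j+1}|}\,|\Lambda_j(\Delta')|.
\]
On the event \eqref{eq:good} we have $|u_j|\le\Gamma|u_{j+1}|$. Also, $\|X_j\|\le\PP$ with probability $0.99$. So the right side is at most $\PP t$ with probability greater than $1/2$. This bound uses the hypothesis directly at $j$ and $j+1$, so no factors compound along the train. Lemma~\ref{lem:anti} and \eqref{eq:scalar} give $|S_j-s_jI|\le\PP t$, where $s_j=\operatorname{tr}S_j/r$.

Finally, set $H_0=0$ and $H_j=R_j+(s_1+\dots+s_{j-1})I$. Then $\Delta_1'=A_1H_1$, and for $2\le j\le k$,
\[
\Delta_j'-(A_jH_j-H_{j-1}A_j)=(S_{j-1}-s_{j-1}I)A_j.
\]
The right side has norm at most $\PP t$, and $|H_j|\le\PP|\Delta|$, as required.
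\end{proof}
\end{document}
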